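# A DIRECT PROOF OF THE DUALITY THEOREM FOR CONVEX FUNCTIONS OF LEGENDRE TYPE ON $R^n$

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Rockafellar **(10)** proved that the Legendre transformation is an involution on the strictly convex differentiable functions that are steep at the boundary of an open convex domain in $R^n$. He also identified their closed extensions as the lower semi-continuous proper convex functions with one-to-one subdifferential. The usual proofs rest on the general theory of conjugates and subgradients. We give a self-contained proof of both results from one observation: a lower semi-continuous convex function on $R^n$ with a unique minimum point grows at least linearly away from that point. This inequality makes the domain of the transform open and convex, and it makes the transform differentiable and steep. No separation theorem, biconjugation theorem, or theory of directional derivatives is needed. The only tools are compactness and elementary calculus.

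**2. Statement of results.** A pair $(U,h)$ is a *convex function of Legendre type* if $U \subset R^n$ is non-empty, open and convex, $h: U \to R$ is differentiable and strictly convex, and

$$\lim_{\lambda \downarrow 0} \frac{d}{d\lambda}\, h(\lambda a + (1-\lambda)x) = -\infty \tag{2.1}$$

for each $a \in U$ and each boundary point $x$ of $U$. We refer to (2.1) as *steepness*. When $\nabla h$ is one-to-one, the *Legendre transform* $(U^*,h^*)$ is given by $U^* = \nabla h(U)$ and

$$h^*(p) = \langle x,p\rangle - h(x), \qquad p = \nabla h(x). \tag{2.2}$$

The three theorems below are those of **(10)**, with the same hypotheses and conclusions.

THEOREM 1. *If $(U,h)$ is of Legendre type on $R^n$, then $\nabla h$ is one-to-one and $(U^*,h^*)$ is also of Legendre type. Moreover $\nabla h^* = (\nabla h)^{-1}$ on $U^*$, and transforming $(U^*,h^*)$ gives back $(U,h)$.*

Now let $f: R^n \to (-\infty,+\infty]$ be convex, lower semi-continuous (l.s.c.), and *proper*, that is, finite somewhere. For $p \in R^n$ put

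$$f_p(x) = f(x) - \langle x,p\rangle .$$

Fenchel's *conjugate* **(6)** and the *subdifferential* of $f$ are defined by

$$f^*(p) = -\inf f_p, \qquad \partial f(x) = \{p \mid x \text{ minimizes } f_p\}. \tag{2.3}$$

We call $\partial f$ *one-to-one* if each $f_p$ has at most one minimum point and no point minimizes $f_p$ for two different values of $p$.

The *closed extension* of $(U,h)$ is the function that equals $h$ on $U$, equals $+\infty$ outside $\operatorname{cl} U$, and at a boundary point $x$ takes the value

$$\lim_{\lambda\downarrow 0} h(\lambda a + (1-\lambda)x), \qquad a \in U. \tag{2.4}$$

For pairs of Legendre type, the proof will show that this limit exists in $(-\infty,+\infty]$ and is independent of $a$.

THEOREM 2. *A l.s.c. proper convex function $f$ on $R^n$ has a one-to-one subdifferential precisely when it is the closed extension of some $(U,h)$ of Legendre type. When this is so, $\partial f(x) = \{\nabla h(x)\}$ for $x \in U$, $\partial f(x)$ is empty for $x \notin U$, and $f^*$ is the closed extension of $(U^*,h^*)$.*

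THEOREM 3. *For a differentiable convex function $h: R^n \to R$, the gradient is a continuous bijection of $R^n$ onto itself precisely when $h$ is strictly convex and*

$$h(\lambda x)/\lambda \to +\infty \quad \text{as } \lambda \to \infty, \text{ for each } x \neq 0. \tag{2.5}$$

*The Legendre transform and the conjugate of such a function coincide.*

The proof in **(10)** draws on the identity $f^{**} = f$, the formula relating directional derivatives to subgradients, separation theorems, and a differentiability criterion for convex functions. It also quotes the fact that $\partial f$ determines $f$ up to a constant. The later treatments known to us (**11**, §26; **12**, Theorem 11.13; **5**, §4.2), and the extensions to infinite dimensions **(3, 4)**, pass through a duality between smoothness and strict convexity. They are short once $\partial f^* = (\partial f)^{-1}$ and the theory of existence and uniqueness of subgradients are available. The simplification here is that this preparation is removed altogether.

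Several of our ingredients are old. That a unique minimum forces growth in $R^n$ is well known; see for instance **(2)**. The relation between growth of $f_p$ and interior points of the domain of $f^*$ is due to Moreau **(7)** and Rockafellar **(9)**. The relation between stability of minimum points and differentiability of $f^*$ is developed by Asplund and Rockafellar **(1)**. The quadratic penalty used near the end of §3 is Moreau's proximal device **(8)**, and assertion (B) below is a standard fact, proved by the usual monotonicity argument. Closest in viewpoint are Volle and Hiriart-Urruty **(14)** and Ruf and Schmidt **(13)**, who start from uniqueness of the minimum points of the $f_p$ in more general spaces. They assume openness or growth conditions and use the general duality theory. What we contribute is the derivation of the whole of Theorems 1 and 2, including steepness of the transform and the converse in Theorem 2, from the elementary inequality (3.2).

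**3. Proofs.** We use the following facts without comment. A l.s.c. function attains its infimum on a non-empty compact set. A differentiable function on an open convex set is convex if and only if it lies above its tangent planes, and strictly convex if and only if, in addition, it meets each of them only once. If $U$ is open and convex, $a \in U$ and $x \in \operatorname{cl} U$, then $\lambda a + (1-\lambda)x \in U$ for $0 < \lambda \leqslant 1$.

We also note a way of recognizing closed extensions. If $f$ is l.s.c. and convex and $f(a)$ is finite, then for every $x$

$$f(x) \leqslant \liminf_{\lambda\downarrow 0} f(\lambda a + (1-\lambda)x) \leqslant \limsup_{\lambda\downarrow 0} f(\lambda a + (1-\lambda)x) \leqslant f(x),$$

by semi-continuity on the left and convexity on the right. Hence:

(3.1) *A l.s.c. convex function that is finite on a non-empty open convex set $U$ and is $+\infty$ outside $\operatorname{cl} U$ is the closed extension of its restriction to $U$, for any choice of $a$ in* (2.4).

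The substance of the proof is the next assertion.

(A) *Let $f$ be a l.s.c. proper convex function on $R^n$ such that $\partial f$ is one-to-one and has non-empty range $V$. Let $g(p)$ be the minimum point of $f_p$ for $p \in V$, and let $k$ be the restriction of $f^*$ to $V$. Then $(V,k)$ is of Legendre type, $g$ is continuous, $\nabla k = g$, and $f^*$ is the closed extension of $(V,k)$.*

Take any $q \in V$ and $r > 0$, and put $a = g(q)$. The infimum of $f_q$ on the sphere $|x-a| = r$ is attained, so it exceeds $f_q(a)$. It is therefore at least $f_q(a) + \delta r$ for some $\delta > 0$. By convexity, the quotient $[f_q(x) - f_q(a)]/|x-a|$ does not decrease along rays from $a$. Thus

$$f_q(x) - f_q(a) \geqslant \delta\,|x-a| \qquad \text{whenever } |x-a| \geqslant r. \tag{3.2}$$

*The domain.* Call a function *coercive* if it is bounded below by $\varepsilon|x| - c$ for some $\varepsilon > 0$ and $c \in R$. By (3.2), $f_q$ is coercive for every $q \in V$. Conversely, a coercive $f_p$ has compact level sets and so has a minimum point. Hence

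$$V = \{p \mid f_p \text{ is coercive}\}.$$

Coercivity is preserved when a small linear function is added, so $V$ is open. If $q \in V$ and $f^*(p) < +\infty$, then $f_p$ is bounded below, and

$$f_{\lambda q + (1-\lambda)p} = \lambda f_q + (1-\lambda)f_p$$

is coercive for $0 < \lambda < 1$. Taking $p \in V$ shows that $V$ is convex. Letting $\lambda \downarrow 0$ shows that $f^* = +\infty$ outside $\operatorname{cl} V$. As a supremum of affine functions, $f^*$ is l.s.c. and convex, so by (3.1) it is the closed extension of $(V,k)$.

*Differentiability and strict convexity.* Let $p \in V$, $p \neq q$, and $x = g(p)$. By the definition of $f_p$ and $f_q$,

$$[f_p(a) - f_p(x)] + [f_q(x) - f_q(a)] = \langle x-a,\, p-q\rangle .$$

Both brackets are positive, because $\partial f$ is one-to-one. The first equals $k(p) - k(q) - \langle a, p-q\rangle$ by (2.3), and the second is estimated by (3.2). We obtain

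$$0 < k(p) - k(q) - \langle a, p-q\rangle \leqslant \langle x-a,\, p-q\rangle, \tag{3.3}$$

$$\delta\,|x-a| \leqslant \langle x-a,\, p-q\rangle \qquad \text{if } |x-a| \geqslant r. \tag{3.4}$$

By (3.4), $|p-q| < \delta$ forces $|x-a| < r$. Since $r$ was arbitrary, $g$ is continuous at $q$. The right side of (3.3) is therefore $o(|p-q|)$, so $k$ is differentiable at $q$ with gradient $a = g(q)$. The left inequality in (3.3), valid for all distinct $p, q \in V$, now says that $k$ is strictly convex.

*Steepness.* Let $p$ be a boundary point of $V$, so that $p \notin V$. For $0 < \lambda < 1$ put $p_\lambda = \lambda q + (1-\lambda)p \in V$ and $x_\lambda = g(p_\lambda)$. Then

$$f(x_\lambda) \leqslant f(y) + \langle x_\lambda - y,\, p_\lambda\rangle \qquad \text{for all } y \in R^n.$$

By semi-continuity, any cluster point of $x_\lambda$ as $\lambda \downarrow 0$ would minimize $f_p$. There is no such point, so $|x_\lambda| \to \infty$. For small $\lambda$ we may therefore apply (3.4) to $p_\lambda$. Since $p_\lambda - q = (1-\lambda)(p-q)$, this gives

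$$\frac{d}{d\lambda}\,k(p_\lambda) = \langle x_\lambda,\, q-p\rangle \leqslant \langle a,\, q-p\rangle - \frac{\delta\,|x_\lambda - a|}{1-\lambda} \longrightarrow -\infty .$$

This proves (A). The second assertion allows us to apply (A) to a pair of Legendre type.

(B) *If $(U,h)$ is of Legendre type, its closed extension $f$ is a l.s.c. proper convex function, $\partial f(x) = \{\nabla h(x)\}$ on $U$, and $\partial f(x)$ is empty elsewhere. Moreover $\partial f$ is one-to-one.*

Define $f$ to be $+\infty$ outside $\operatorname{cl} U$, and on $\operatorname{cl} U$ put

$$f(x) = \sup_{y \in U}\, \{h(y) + \langle x-y,\, \nabla h(y)\rangle\}.$$

This function is l.s.c. and convex and agrees with $h$ on $U$. By (3.1) it is the closed extension. By construction, $\nabla h(y) \in \partial f(y)$ for $y \in U$.

Conversely, let $p \in \partial f(x)$. Then $f(x)$ is finite, so $x \in \operatorname{cl} U$. Suppose $x$ is a boundary point, and let $y = \lambda a + (1-\lambda)x$ with $a \in U$ and $0 < \lambda < 1$. We have

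$$\langle y-x,\, p\rangle \leqslant f(y) - f(x) \leqslant \langle y-x,\, \nabla h(y)\rangle .$$

Dividing by $\lambda$ shows that the derivative in (2.1) is at least $\langle a-x, p\rangle$ for all such $\lambda$, contrary to steepness. Hence $x \in U$, and $p = \nabla h(x)$ because $x$ minimizes $h - \langle\cdot,p\rangle$ on $U$. Finally, this strictly convex function has at most one minimum point. This proves (B).

Theorem 1 now follows. Let $f$ be the closed extension of $(U,h)$. By (B), $\nabla h$ is one-to-one and (A) applies, with $V = U^*$ and $g = (\nabla h)^{-1}$. Comparison of (2.2) with (2.3) gives $k = h^*$. Thus $(U^*,h^*)$ is of Legendre type and $\nabla h^* = (\nabla h)^{-1}$. The second transform therefore has domain $U$, and its value at $x$ is $\langle x,p\rangle - h^*(p)$ with $p = \nabla h(x)$. By (2.2) this is $h(x)$.

The same application of (A) and (B) proves all of Theorem 2 except the necessity of the condition on $f$. For that, let $f$ be l.s.c., proper and convex, with $\partial f$ one-to-one.

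We first check that the range of $\partial f$ is not empty. Choose $a$ with $f(a)$ finite. Let $B$ be the closed unit ball about $a$, and take $c > f(a) - \min_B f$. The function $f + c\,|\cdot - a|^2$ is larger on the boundary of $B$ than at $a$, so it attains its minimum over $B$ at an interior point $x$. For any $y$ and all small $t > 0$,

$$t\,[f(y) - f(x)] \geqslant f(x + t(y-x)) - f(x) \geqslant 2ct\,\langle y-x,\, a-x\rangle - ct^2|y-x|^2 .$$

Dividing by $t$ and letting $t \downarrow 0$, we get $2c(a-x) \in \partial f(x)$.

By (A), then, $f^*$ is the closed extension of a pair $(V,k)$ of Legendre type with $\nabla k = g$. Let $(U,h)$ be the transform of $(V,k)$, which is of Legendre type by Theorem 1. Then $U = g(V)$, and

$$h(g(p)) = \langle g(p), p\rangle - k(p) = f(g(p)) \qquad \text{for } p \in V,$$

so $f = h$ on $U$. The part of Theorem 2 already proved, applied to $f^*$, shows that $f^{**} = +\infty$ outside $\operatorname{cl} U$. The definition of $f^*$ gives $f(x) \geqslant \langle x,p\rangle - f^*(p)$ for all $x$ and $p$, that is, $f \geqslant f^{**}$. Hence $f = +\infty$ outside $\operatorname{cl} U$, and by (3.1) $f$ is the closed extension of $(U,h)$. Theorem 2 is proved.

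In Theorem 3 we have $\partial h(x) = \{\nabla h(x)\}$ for every $x$. If $\nabla h$ is one-to-one, Theorem 2 shows that $h$ is strictly convex on $R^n$. We may thus assume strict convexity in both directions, so that $(R^n,h)$ is of Legendre type. Then $\nabla h$ is one-to-one. It is also continuous, being the map $g$ of (A) for the closed extension of $(U^*,h^*)$. It remains to show that $U^* = R^n$ is equivalent to (2.5).

If $U^* = R^n$, then $h(\lambda x)/\lambda \geqslant \langle x,p\rangle - h^*(p)/\lambda$ for every $p$ and every $\lambda > 0$. This implies (2.5). In this case the conjugate of $h$ is $h^*$, by Theorem 2.

If some $p$ lies outside $U^*$, then $h_p = h - \langle\cdot,p\rangle$ has no minimum point. The closed convex set $C = \{x \mid h_p(x) \leqslant h(0)\}$, which contains $0$, is therefore unbounded. Choose $x_j \in C$ with $|x_j| \to \infty$ and $x_j/|x_j| \to v$. For each $\lambda > 0$ the points $\lambda x_j/|x_j|$ eventually lie in $C$, so $\lambda v \in C$. Thus $h(\lambda v)/\lambda \leqslant \langle v,p\rangle + h(0)/\lambda$, and (2.5) fails at the unit vector $v$.

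**4. Counterexample.** Steepness of $h$ was used only once, in (B), and the example in (**10**, §4) shows that without it $U^*$ need not be convex. The compactness of spheres, on which (3.2) rests, is equally necessary, as a familiar example shows. On the Hilbert space $U = \ell^2$ let

$$h(\xi_1,\xi_2,\ldots) = \sum_{j \geqslant 1} \xi_j^2/(2j).$$

This function is strictly convex and Fréchet differentiable, and (2.1) is vacuous. Its only minimum point is the origin. But its value at $r$ times the $j$th unit vector is $r^2/(2j)$, so (3.2) holds at $q = a = 0$ for no $r, \delta > 0$. Theorem 1 fails along with it. The gradient sends $(\xi_j)$ to $(\xi_j/j)$, so $U^*$ is a subspace that omits the sequence $(1/j)$, and it therefore has no interior points. Definitions suited to infinite-dimensional spaces may be found in **(3)**.
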